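# The Value of Channel Prediction for Network Coding Broadcast to Many Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station broadcasts a file to $N$ receivers over independent ON/OFF channels with a fixed ON probability. The file is coded in batches of $K$ packets, which each receiver must collect in order. Skevakis and Lambadaris proved that the Least Received (LR) policy is optimal for $N=2$ when the current channel states are known. We ask how far it can be improved, for large $N$, when the states of the next $L$ slots are known.

For fixed $K$ and files with at least of order $\ln N$ batches, we determine the optimal expected time per batch to within an additive constant, for every $L$ from $1$ to $\infty$. Prediction is worth only a constant until $L$ reaches $\ln\ln N$. The saving over LR then grows logarithmically in $L$ until $L$ reaches $\ln N$. It saturates by $L=\Theta(\ln^2N)$, at the logarithm of $\ln N\cdot\ln\ln N$. For all $K\le\ln^2N$ and at least two batches, we show that complete knowledge of the future removes a fraction $\Theta(\ln\ln N/\ln N)$ of the overhead of sending the batches one at a time.

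## I. Introduction

Random linear network coding (RLNC) lets one transmission help many receivers that have lost different packets. Decoding a large file as a single block is expensive, so the file is usually divided into batches. A receiver that stores one batch at a time must discard packets of later batches. The base station then has to decide whom to serve whenever its receivers are waiting for different batches.

Skevakis and Lambadaris studied this decision for a base station that sees which receivers are currently connected. Their Least Received (LR) policy serves the connected receiver that is furthest behind. They approximated its completion time in [2]. In [1] they proved that it is optimal for two receivers and conjectured the same for any number. A later paper with Halabian [3] states the conjecture as a theorem.

Knowledge of the current slot is one point on a scale. A base station might predict the channels several slots ahead, and in the extreme it could know all of them in advance. This extreme bounds what any scheduler or predictor can gain in the model. In this work, for a fixed ON probability and large $N$, we will:

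a) *find the optimal completion time for every prediction horizon*, to within a constant number of slots per batch, when $K$ is fixed and the file is long enough (Theorem 1);

b) *find the order of the gain from complete knowledge* when $K$ may grow up to $\ln^2N$ and there are at least two batches (Theorem 2).

The lower bounds hold for files of any length. This is the main difficulty, since a long file lets the scheduler spread the receivers over many batches and choose among all of them.

As a by-product, the shortest horizon in Theorem 1 contradicts the optimality claim of [3] for large $N$. Lemma 2 in the arXiv version of [3] compares two policies through their bottleneck receivers only. Our policies let those receivers wait, and gain from the progress that the others make meanwhile.

The time to broadcast a single batch is well understood [4]–[6]. In particular, a constant throughput requires $K$ of order at least $\ln N$ [5], a regime that Theorem 2 includes. Future channel knowledge and prediction have been studied for scheduling with deadlines [7], [8]. We know of no earlier bounds on the value of prediction in the model of [1]. Our use of first and second moments follows work on random covering problems [9], [10], where a single cover is chosen with the whole instance known. Here many disjoint covers must be chosen, they must be usable in order, and only part of the instance is visible.

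Section II gives the model. Section III proves Theorem 1, Section IV treats growing $K$, and Section V concludes.

## II. System Model

The file has $F=bK$ packets, divided into batches $1,\dots,b$. Each receiver is ON in each slot with probability $p\in(0,1)$, independently across receivers and slots. We write $q=1-p$. As in [1], any $K$ encoded packets of a batch suffice to decode it.

Let $x_i(t)$ be the number of packets accepted by receiver $i$ after slot $t$, with $x_i(t)=0$ for $t\le0$. The receiver *expects* batch $j$ if $(j-1)K\le x_i<jK$. When batch $j$ is sent, every ON receiver that expects it accepts one packet, and all others accept nothing. A batch is *occupied* if some receiver expects it. The number of packets of batch $j$ that receiver $i$ still lacks is
$$d_{ij}(t)=\min\{K,(jK-x_i(t))^+\}.$$
The completion time $T$ is the first slot after which every $x_i$ equals $F$.

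A policy has *horizon* $L\in\{1,2,\dots,\infty\}$ if its decision in slot $t$ depends only on the channels up to slot $t+L-1$ and on an independent random seed. The setting of [1] is $L=1$. Let $T_L$ be the infimum of $\mathbb E T$ over these policies. LR sends the lowest batch expected by an ON receiver, and $T_{LR}$ denotes its expected completion time.

If $x\ge x'$ coordinatewise, this order survives sending the same batch over the same channels. A policy may therefore act on a simulated state that ignores some receptions, and the real system finishes no later. For the same reason, a useless transmission can be replaced by a useful one whenever there is one, so forbidding wasted slots would not change $T_L$.

In the lower bounds we fix the seed, and we count a slot as idle if its batch is not occupied.

## III. Completion Time for Every Horizon

### A. Formulation

We write $\log$ for the logarithm to base $1/q$, and define
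$$\beta(a)=\Pr[\mathrm{Bin}(a,p)<K],\qquad \tau_h=\min\{a:N\beta(a)\le h\},\qquad \tau=\tau_1 .$$
Thus $\tau_h$ transmissions of a batch leave at most $h$ receivers unfinished on average. Since $\beta(a+1)\ge q\beta(a)$, we have $N\beta(\tau_h)>qh$ for $h<N$.

For fixed $K$, $\beta(a)=\Theta(a^{K-1}q^a)$. Hence, uniformly for $1\le h\le\sqrt N$,
$$\tau=\log N+(K-1)\log\ln N+O(1),\qquad \tau_h=\tau-\log h+O(1).\tag{1}$$

The value of a horizon is measured by the following function.

| Horizon | $H(L)$ |
|---|---|
| $1\le L\le\ln\tau$ | $\ln\tau$ |
| $\ln\tau\le L\le\tau$ | $L$ |
| $\tau\le L\le\tau^2$ | $\tau\ln(eL/\tau)$ |
| $\tau^2\le L\le\infty$ | $\tau\ln(e\tau)$ |

**Theorem 1.** *Fix $p$ and $K$. For all sufficiently large $N$, all $L$ and all $b\ge\tau$,*
$$T_L=b\,\bigl(\tau-\log H(L)+O(1)\bigr),\qquad T_{LR}=b\,\bigl(\tau+O(1)\bigr).$$
*The constants and the threshold on $N$ depend only on $p$ and $K$. The lower bound on $T_L$ and the estimate of $T_{LR}$ hold for every $b\ge1$.*

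By (1), a scheduler with horizon $L$ serves $N$ receivers as fast as LR serves $N/H(L)$, to within a constant per batch.

Throughout, $N$ is large, and $c,C$ denote positive constants that may change from line to line.

### B. Preliminary Lemmas

The lemmas of this subsection allow $1\le K\le\ln^2N$, with constants depending only on $p$. Put
$$\sigma=1+\sqrt{K/\ln N},\qquad \Lambda(a)=-\ln\beta(a).$$
Let $X$ be the time to deliver one batch to everyone when it is sent in every slot.

**Lemma 1.**

(a) *If $a\le\tau$ and $\beta(a)\le N^{-1/2}$, then $a-K/p=\Theta(\sigma\ln N)$.*

(b) *The increment $\Lambda(a+1)-\Lambda(a)$ is at least $c/\sigma$ if $\beta(a)\le N^{-1/2}$, and at most $C/\sigma$ if $a\le\tau$.*

(c) *$\sum_{a\ge\tau}N\beta(a)=O(\sigma)$ and $\mathbb EX=\tau+O(\sigma)$. Also, $\tau-\tau_h=\Theta(\sigma\ln h)$ for $C\le h\le N^{1/4}$.*

*Proof.* The negative binomial law is log-concave, so $\Lambda$ is convex. We use the standard bounds
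$$\Pr[\mathrm{Bin}(a,p)=i]\ge \frac{e^{-aD(i/a\|p)}}{a+1},\qquad D(\rho\|p)\le\frac{(\rho-p)^2}{pq},\tag{2}$$
where $D$ is the binary relative entropy. Together with Hoeffding's inequality they give, for $y=pa-K\ge0$,
$$2y^2/a\le\Lambda(a)\le (y+1)^2/(pqa)+\ln(a+1).$$

For fixed $u>0$, take $a=a(u)=\lceil K/p+u\sigma\ln N\rceil$. As $K\le\sigma^2\ln N$, the left side is at least $cu^2\ln N/(1+u)$. The right side is at most $C(u+u^2)\ln N$. To see this, use $a\ge\sigma^2\ln N/4$ if $K\ge\ln N$, and use $\sigma\le2$ and $y\le a$ otherwise.

There are therefore constants $0<u_1<u_2$ with $\Lambda(a(u_1))\le\frac14\ln N$ and $\Lambda(a(u_2))\ge\ln N$. This proves (a). For (b), compare the increment with the chord from $a(u_1)$ to $\min\{a,a(u_2)\}$, and with the chord from $a(u_2)$ to $a(2u_2)$. Part (c) follows from (b) and the inequalities $\Pr[X>a]\le N\beta(a)$ and $\Pr[X\le a]\le e^{-N\beta(a)}$. ∎

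A *word* lists the batch sent in each slot, with $0$ for an idle slot. It is *successful* if it delivers the file on the realized channels. We write $n_j$ for its number of slots carrying batch $j$.

**Lemma 2.** *Let $\tau\le Q\le N^{1/4}$, and let $\mathcal W$ be a fixed family of at most $e^{bQ}$ words. With probability at least $1-e^{-bQ}$, every successful word in $\mathcal W$ has $\sum_jn_j\ge b(\tau_Q-C\sigma)$.*

*Proof.* Success requires each receiver to be ON in at least $K$ slots of each batch. For a fixed word this has probability at most $\exp(-\sum_jN\beta(n_j))$. By a union bound, with the stated probability all successful words satisfy $\sum_jN\beta(n_j)\le2bQ$.

It remains to check that $\tau_Q-a\le C\sigma N\beta(a)/Q$ for all $a<\tau_Q$. If $\beta(a)\le N^{-1/2}$, Lemma 1(b) gives $N\beta(a)\ge Qe^{c(\tau_Q-1-a)/\sigma}$, which suffices. Otherwise $N\beta(a)/Q\ge N^{1/4}\ge\tau$. ∎

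At most $N$ batches are occupied at any time. We can describe a non-idle slot by the rank of its batch $j$ among the occupied batches, and two bits saying whether $j$ and $j+1$ are occupied afterwards. These descriptions determine the word without reference to the channels. Thus the first $b\tau$ decisions of any policy form a word in a fixed family $\mathcal W_0$ with
$$|\mathcal W_0|\le(5N)^{b\tau}.\tag{3}$$

Next we bound the progress made in one slot. For $h\ge1$ put
$$\varphi_h(z)=4\log\Bigl(1+\gamma^{-1}(z/h)^{1/4}\Bigr),\qquad \gamma=\frac{q^{-3/4}}{1-q^{1/4}}.$$
This function is increasing, $\varphi_h(0)=0$, and $\varphi_h(z)\ge\log(z/h)-O(1)$. Call a slot *$h$-lucky* for a set of $z$ receivers if the number $z'$ of them that are OFF satisfies $\varphi_h(z')<\varphi_h(z)-1$.

**Lemma 3.** *Given any fixed chain of nested sets, a slot is $h$-lucky for some set in the chain with probability at most $3e^{-2h}$.*

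*Proof.* Let $y=(z/h)^{1/4}$ and $y'=(z'/h)^{1/4}$. The slot is not lucky exactly when
$$y'\ge q^{1/4}y\bigl(1-1/(qy)\bigr).$$
This always holds if $qy\le1$. Otherwise $z>h$, and it holds whenever $y'^4\ge qy^4-y^3$, that is, $z'\ge qz-z^{3/4}h^{1/4}$. By Hoeffding's inequality, the last condition fails with probability at most $e^{-2\sqrt{zh}}$. A chain has at most one set of each size, and
$$\sum_{z>h}e^{-2\sqrt{zh}}\le e^{-2h}+\int_h^\infty e^{-2\sqrt{zh}}\,dz\le3e^{-2h}.\qquad∎$$

Our policies will choose from a finite set of *options*. For receiver $i$ and option $\omega$, let $B_{i\omega}$ and $D_{i\omega}$ be events determined by the channel of $i$. Suppose that $\Pr[B_{i\omega}]=f_i\le1/2$ does not depend on $\omega$. For independent uniform options $\omega,\omega'$, put
$$\Gamma=\sum_i\Pr[B_{i\omega}\cap B_{i\omega'}],\qquad \Delta=\mathbb E_{\omega,\omega'}e^{4\Gamma}-1,\qquad \eta=\max_\omega\sum_i\Pr[D_{i\omega}\setminus B_{i\omega}].$$

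**Lemma 4.** *With probability at least $1-4\Delta-4\eta$, some option $\omega$ avoids $B_{i\omega}$ and $D_{i\omega}$ for all $i$.*

*Proof.* Let $S$ be the fraction of options that avoid all the events $B$. With $g_i=\Pr[B_{i\omega}\cap B_{i\omega'}]$,
$$\frac{\mathbb ES^2}{(\mathbb ES)^2}=\mathbb E_{\omega,\omega'}\prod_i\frac{1-2f_i+g_i}{(1-f_i)^2}\le1+\Delta.$$
Hence $\Pr[S\le\mathbb ES/2]\le4\Delta$. The fraction of options that avoid all the events $B$ but not all the events $D$ has mean at most $2\eta\,\mathbb ES$. It reaches $\mathbb ES/2$ with probability at most $4\eta$. ∎

### C. The LR Policy

Once everyone has decoded batch $j-1$, LR serves every ON receiver that expects $j$. Consequently, for every $K$,
$$T_{LR}\le b\,\mathbb EX.\tag{4}$$

For the rest of Section III, $K$ is fixed. Let $v(d)$ be the expected time to clear a vector $d$ of missing packets of one batch when that batch is sent in every slot. The function $v$ is monotone. For $d\ne0$, one slot with independent channels reduces it by exactly $1$ on average. The sum $\sum_jv\bigl((d_{ij}(t))_i\bigr)$ falls from $b\,\mathbb EX$ to $0$ during the transfer.

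Let the occupied batches before slot $t$ be $j_0<j_1<\cdots$, and let $m=m(t)$ receivers expect $j_0$. For $r\ge1$, LR can send $j_r$ only if all receivers expecting lower batches are OFF. This event has probability at most $q^{m+r-1}$ and is independent of the channels of the receivers expecting $j_r$. Given the event, the term of $j_r$ falls by at most $1$ on average. The expected fall of the sum is therefore at most $1+q^m/p$, and
$$b\,\mathbb EX\le T_{LR}+p^{-1}\,\mathbb E\sum_{t\le T}q^{m(t)}.$$

For given values of $j_0$ and $m$, each slot serves one of these $m$ receivers with probability at least $p$. They need at most $Km$ packets of batch $j_0$, so on average there are at most $Km/p$ such slots. The last expectation is thus at most $b\sum_mKmq^m/p=O(b)$. With (4) and Lemma 1(c), this proves $T_{LR}=b(\tau+O(1))$.

### D. Proof of the Lower Bound

The desired bound is below $b\tau$, so we only need to examine runs with $T\le b\tau$. Their words belong to $\mathcal W_0$.

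*1) Horizons $L\le\tau^2$.* Write $H=H(L)$ and $a=\tau_{\tau^4}$. We first show that the early transmissions of most batches leave many receivers unfinished.

Call batch $j$ *thin* in a word if fewer than $q\tau^4/2$ receivers are ON fewer than $K$ times in its first $\min\{a,n_j\}$ slots. For a fixed word, batches are thin independently, each with probability at most $e^{-q\tau^4/8}$ by the Chernoff bound. The probability that some word of $\mathcal W_0$ has more than $b/\tau$ thin batches is at most
$$(5N)^{b\tau}\,2^b\,e^{-qb\tau^3/8}\le e^{-\tau}.\tag{5}$$

For the later transmissions we use the horizon. The state after slot $t-L$ is determined by the channels before slot $t$. For a set $A$ of at most $\tau$ slots strictly between $t-L$ and $t$, define
$$Z(t,j,A)=\{i:\ i\text{ is ON in fewer than }d_{ij}(t-L)\text{ slots of }A\}.$$
These sets are determined by the channels before $t$. For each $A$, they are nested in $j$.

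The number of choices of $A$ is at most $2^L$ if $L\le\tau$, and at most $(eL/\tau)^\tau$ otherwise. In both cases it is at most $e^H$. Call slot $t$ *lucky* if it is $2H$-lucky for some $Z(t,j,A)$. By Lemma 3 this has probability at most $3e^{-3H}\le3\tau^{-3}$, however many batches there are. The expected number of lucky slots among the first $b\tau$ is at most $3b/\tau^2$.

Consider a batch $j$ of the realized word that is not thin, has no lucky slot, and has $n_j\le\tau$. Let its slots be $t_1<\dots<t_{n_j}$. Since the word is successful and $j$ is not thin, $n_j>a$. Let $A_k$ consist of its slots strictly between $t_k-L$ and $t_k$, and put $Z_k=Z(t_k,j,A_k)$. The quantity $d_{ij}$ falls by at most one in each slot of batch $j$ in which $i$ is ON, and never otherwise. This gives three facts.

- $Z_k$ contains every receiver that is ON fewer than $K$ times in $t_1,\dots,t_{k-1}$. In particular, $|Z_{a+1}|\ge q\tau^4/2$.
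- A member of $Z_k$ that is OFF in $t_k$ belongs to $Z_{k+1}$. Indeed, $A_k\cup\{t_k\}$ is the disjoint union of $A_{k+1}$ and the slots of batch $j$ in $(t_k-L,\,t_{k+1}-L]$.
- No member of $Z_k$ has decoded $j$ before $t_k$. So no member of $Z_{n_j}$ is OFF in $t_{n_j}$.

Thus $\varphi_{2H}(|Z_k|)$ falls by at most $1$ per transmission, and its last value is at most $1$. By (1),
$$n_j\ge a+\varphi_{2H}(q\tau^4/2)\ge\tau-\log H-O(1).$$
The same bound is trivial if $n_j>\tau$.

Each lucky slot excludes one batch. Together with (5), the expected number of excluded batches is $O(b/\tau)$. Summing over the others gives
$$\mathbb ET\ge b(\tau-\log H-O(1)).$$

*2) Unlimited horizon.* The count (3) allows $\Theta(\tau^2)$ bits per batch. We will show that $O(\tau\ln\tau)$ bits per batch describe any run with $T\le b\tau$, outside an unlikely event.

Let $M_j(t)$ be the number of receivers that have not decoded batch $j$. It is nondecreasing in $j$ and changes only when $j$ is sent. With $\varphi=\varphi_{\tau^4}$, put
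$$\lambda_j(t)=\lceil2\varphi(M_j(t))\rceil.$$
These integers take $O(\tau)$ values and are nondecreasing in $j$. A slot carrying $j$ is *major* if it changes $\lambda_j$, and *minor* otherwise. Call it *lucky* if it is $\tau^4$-lucky for the set of receivers that have not yet decoded $j$.

Run a fixed word of $\mathcal W_0$ on the random channels. Given the past, each slot is lucky with probability at most $3e^{-2\tau^4}\le e^{-\tau^4}$. The probability that some word has more than $b/\tau$ lucky slots is therefore at most
$$(5N)^{b\tau}\,2^{b\tau}\,e^{-b\tau^3}\le e^{-\tau}.$$
Assume that this does not happen.

The sum $\sum_j\varphi(M_j)$ falls from $b\varphi(N)$ to $0$. It falls by at most $1/2$ in a minor slot, by at most $1$ in a slot that is not lucky, and by at most $\varphi(N)=O(\tau)$ in any slot. If there are $u$ minor slots, then
$$b\varphi(N)\le b\tau-u/2+O(b).$$
By (1), $\varphi(N)\ge\tau-O(\ln\tau)$. Hence $u\le Cb\ln\tau$.

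We now encode the word for a decoder that keeps track of the occupied batches and of the vector $\lambda$. For each slot, record whether it is idle, major or minor, and the two occupancy bits used in (3). For a minor slot, add the rank of its batch among the occupied batches.

For a major slot, add the old and new values of $\lambda_j$. These identify $j$ as the least index at which $\lambda$ has the old value, because $\lambda_{j-1}$ is at most the new value.

The decoder does not use the channels. The word thus belongs to a fixed family of size at most
$$(C\tau^2)^{b\tau}\,N^{Cb\ln\tau}=e^{O(b\tau\ln\tau)}.$$
Apply Lemma 2 with $Q=C\tau\ln\tau$. With probability at least $1-2e^{-\tau}$,
$$T\ge b\bigl(\tau-\log(\tau\ln\tau)-O(1)\bigr).$$
Since $T_L\ge T_\infty$, this proves the lower bound for all $L\ge\tau^2$.

### E. Policies That Meet the Bound

*1) Horizons $L\le2000\tau$: overlapping two batches.* Let $\ell=\lfloor\tau/4\rfloor$ and choose parameters as follows.

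- If $L\le\ln\tau$, take $k=1$ and $h=\varepsilon\ln\tau$, where the constant $\varepsilon>0$ makes $p^{3h/q}\ge\tau^{-1/2}$.
- Otherwise take $k=\lfloor\min\{L,\ell\}/2\rfloor$ and $h=k/200$.

In both cases $h=\Theta(H(L))$ and $k=O(h)$. Put $a=\tau_h$.

The policy first sends batch 1 for $\ell-k$ slots. It then performs three steps for each $j=1,\dots,b$, omitting the window for $j=b$.

1. *Body.* Send $j$ for $a-\ell$ slots. Let $R_j$ be the set of receivers that have not decoded it.
2. *Window.* Among the next $\ell$ slots, send $j$ in $k$ selected slots and $j+1$ in the others. The selection uses only the missing counts of $R_j$ and its channels in the window. Receptions of $j+1$ by members of $R_j$ are ignored.
3. *Repair.* Send $j$ until all of $R_j$ has decoded it.

The total time is $ba-k$ plus the repairs.

Let $d_i$ be the number of packets of batch $j$ that receiver $i$ lacks at the end of body $j$, and define
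$$Y_j(s)=\sum_i\Pr[\mathrm{Bin}(s,p)<d_i\mid d_i].$$
Condition on the history through body $j-1$, and on the channels of $R_{j-1}$ in the following window and repair. Then the $d_i$ are independent. Receivers outside $R_{j-1}$ have $a-k$ fresh slots of batch $j$, and its members have $a-\ell$. With $R_0=\emptyset$,
$$\mathbb EY_j(s)\le N\beta(a-k+s)+\mathbb E|R_{j-1}|\,\beta(a-\ell+s).\tag{6}$$

Since $Y_j(0)=|R_j|$ and $\beta(a-\ell)\le1/2$, induction gives $\mathbb E|R_j|\le2N\beta(a-k)$. The estimate $\beta(a)=\Theta(a^{K-1}q^a)$ then shows that the second term of (6) is at most $Ca^{K-1}q^{a-\ell}\le1/\tau$ times the first, for all $s\ge0$.

At $s=k$, apply Chebyshev's inequality to the receivers outside $R_{j-1}$, whose terms lie in $[0,1]$ and have total mean at most $h$. Apply Markov's inequality to the members of $R_{j-1}$. We obtain
$$\mathbb EY_j(s)\le2N\beta(a-k+s),\qquad \Pr[Y_j(k)>3h]=O(1/h).\tag{7}$$

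We next select the slots so that a repair is needed with probability $O(1/h)$.

If $L\le\ln\tau$, select the first slot in which all of $R_j$ is ON, or the last slot if no earlier one qualifies. This needs only horizon 1. The expected number of receivers with $d_i\ge2$ is at most
$$N\Pr[\mathrm{Bin}(a-1,p)\le K-2]+\mathbb E|R_{j-1}|\,\beta(a-\ell)=O(h/\tau)=O(1/h).$$
If $Y_j(1)\le3h$, then $|R_j|\le3h/q$. In that case a slot with all of $R_j$ ON is found with probability at least $1-e^{-(\ell-1)/\sqrt\tau}$.

If $L>\ln\tau$, divide the first $2k\le L$ slots of the window into pairs. An option selects one slot from each pair. Let $B_{i\omega}$ be the event that $i$ is ON in fewer than $d_i$ selected slots, so that $f_i\le\beta(k)\le1/2$. The events $D$ are empty. Use an option that avoids every $B_{i\omega}$ if there is one, and any option otherwise.

Suppose $Y_j(k)\le3h$. Two options that differ in $r$ pairs have $\Gamma\le3h\beta(r)$. For random options, $r\sim\mathrm{Bin}(k,1/2)$ and $\Pr[r<k/4]\le e^{-k/8}$. Therefore
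$$\Delta\le e^{12h\beta(\lceil k/4\rceil)}-1+e^{12h-k/8}=O(1/h),$$
and Lemma 4 applies.

Repair slots are fresh, so a repair lasts more than $s$ slots with probability at most $\mathbb EY_j(s)$. Put $s_0=\tau-a+k=O(h)$. For $j<b$, (7) and Lemma 1(c) bound the expected length of the repair by
$$s_0\cdot O(1/h)+\sum_{s\ge s_0}2N\beta(a-k+s)=O(1).$$
The last repair takes at most $s_0+O(1)$ slots on average. Altogether,
$$T_L\le b\tau-(b-1)\log H(L)+O(b).\tag{8}$$

*2) Horizons $L>2000\tau$: interleaving many batches.* Put
$$W=\lfloor\min\{L/\tau,\sqrt\tau\}\rfloor\ge2000,\qquad h=\frac{\tau\ln W}{100},\qquad a=\tau_h,\qquad \delta=\Bigl\lfloor\frac a{2W}\Bigr\rfloor .$$
Then $h=\Theta(H(L))$, $a\ge0.9\tau$ and $\delta\ge\sqrt\tau/3$.

We send blocks of $W$ batches, numbered $1,\dots,W$ within a block. Batch $j$ is active in rounds $(j-1)\delta+1,\dots,(j-1)\delta+a$. A round has one slot for each active batch. The block takes $Wa\le L$ slots, so all of it is visible at its start. At least $a/2$ rounds are *full*, meaning that all $W$ batches are active.

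An option specifies the order of the batches within every round. Let $B_{i\omega}$ be the event that $i$ is ON fewer than $K$ times in the slots of some batch. Its probability is $1-(1-\beta(a))^W\le1/2$. Let $D_{i\omega}$ be the event that $i$ does not finish the block.

*Bounding $\Delta$.* Call $(j,j')$ *close* if batch $j$ under $\omega$ and batch $j'$ under $\omega'$ share more than $3a/4$ slots. If there are $\kappa$ close pairs, then
$$\Gamma\le h\kappa+hW^2\beta(\lceil a/4\rceil).$$
The second term is $O(e^{-c\tau})$. Each $j'$ belongs to at most one close pair, and a close pair shares a slot in at least $a/4$ full rounds.

Fix $\omega$ and $s$ pairs with distinct indices $j'$. There are at most $2^a$ ways to choose $\lceil a/4\rceil$ full rounds for each pair. In a full round, $r$ given batches take prescribed slots with probability at most $(W-r)!/W!\le(e/W)^r$. Rounds are ordered independently, so all $s$ pairs are close with probability at most
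$$\bigl(2^a(e/W)^{a/4}\bigr)^s\le W^{-as/8}.$$
The last step uses $W\ge2^8e^2$. There are at most $W^{2s}$ choices of the pairs, so
$$\mathbb Ee^{4h\kappa}\le1+\sum_{s\ge1}W^{s(2-a/8+\tau/25)}.$$
Hence $\Delta=O(e^{-c\tau})$.

*Bounding $\eta$.* Fix an option and a receiver. Let $e_j$ be the number of slots of batch $j$ that have passed when it decodes $j-1$, with $e_1=0$. Let $G_j$ be the number of further slots of batch $j$ that it needs, appending fictitious slots if necessary.

Different batches use disjoint slots. The $G_j$ can therefore be taken independent, with $\Pr[G_j>s]=\beta(s)$. The staggered rounds give a recursion of Lindley's type [11]:
$$e_{j+1}\le(e_j+G_j-\delta)^+ .$$

Suppose that the receiver first fails at batch $j'$, so that $e_{j'}+G_{j'}>a$. Let $j\le j'$ be the last index with $e_j=0$. If $j=j'$, then $B_{i\omega}$ holds. Otherwise, with $r=j'-j\ge1$, the recursion gives
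$$G_j+\dots+G_{j'}>a+r\delta.$$
For given $j$ and $r$, this has probability
$$\Pr[\mathrm{Bin}(a+r\delta,p)<(r+1)K]\le(2a/q)^{(r+1)K}q^{a+r\delta}.$$
Since $Nq^a\le N\beta(a)\le h$,
$$\eta\le Wh\sum_{r\ge1}(2a/q)^{(r+1)K}q^{r\delta}=O(e^{-c\sqrt\tau}).$$

By Lemma 4, some option delivers the block with probability $1-O(e^{-c\sqrt\tau})$, and the policy uses it. If there is none, the policy lets the $Wa$ slots pass and then sends the $W$ batches one at a time. Each block takes $Wa+o(1)$ slots on average.

Fewer than $W$ batches remain at the end, and these are also sent one at a time. Thus
$$T_L\le b\tau_h+O(W\ln\tau)+O(b).\tag{9}$$
For $b\ge\tau$, equations (1), (8) and (9) give the upper bound for every $L$. This completes the proof of Theorem 1. ∎

## IV. Growing Coding Windows

We now let $K$ grow with $N$. A single receiver needs $K/p$ slots per batch on average. By Lemma 1, sending the batches one at a time has an overhead of $\mathbb EX-K/p=\Theta(\sigma\ln N)$ slots per batch. The next result shows that long horizons remove a fraction $\Theta(\ln\ln N/\ln N)$ of it.

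**Theorem 2.** *Fix $p$. For all sufficiently large $N$, all $1\le K\le\ln^2N$, all $b\ge2$ and all $2\tau\le L\le\infty$,*
$$b\,\mathbb EX-T_L=\Theta\Bigl(b\,\bigl(1+\sqrt{K/\ln N}\bigr)\ln\ln N\Bigr),$$
*with constants depending only on $p$. In particular, by (4), no policy of any horizon improves on LR by more than this order.*

*Proof.* Apply Lemma 2 to $\mathcal W_0$ with $Q=\tau\ln(5N)$. Since $\ln Q=O(\ln\ln N)$, Lemma 1(c) gives
$$T_\infty\ge b\bigl(\mathbb EX-O(\sigma\ln\ln N)\bigr).$$

For the other direction, put $k=\lfloor c_0\sigma\ln N\rfloor$, $h=k/200$ and $a=\tau_h$. For a small enough constant $c_0$, Lemma 1 gives $k<a$ and $\beta(a-k)\le N^{-2/3}$.

Send two batches in a block of $2a\le L$ slots. The first $a-k$ slots carry the first batch and the last $a-k$ carry the second. The middle slots form $k$ pairs. Each pair carries both batches, in an order specified by the option. Define $B_{i\omega}$ and $D_{i\omega}$ as in Section III-E2.

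On $D_{i\omega}\setminus B_{i\omega}$, the receiver is ON fewer than $K$ times in the first $a-k$ slots, and also in the last $a-k$. Hence
$$\eta\le N\beta(a-k)^2\le N^{-1/3}.$$

Always $\Gamma\le4h$. For a sharper bound, suppose that two options differ in $r\ge k/4$ pairs. The two terms of the union bound that involve different batches contribute at most $2N\beta(a)\beta(a-k)\le2hN^{-2/3}$ to $\Gamma$.

For a term involving the same batch, let $U$ and $U'$ be the receiver's ON counts in its slots under the two options. These counts share $a-r$ slots. By Lemma 1(a), $\rho=K/a$ satisfies $p-\rho\ge c/\sigma$. Define $\theta>0$ and $\mu$ by
$$e^{-\theta}=\frac{\rho q}{(1-\rho)p},\qquad \mu(\theta)=q+pe^{-\theta}.$$
Markov's inequality for $e^{-\theta(U+U')/2}$ gives
$$\Pr[U<K,\ U'<K]\le e^{\theta K}\mu(\theta)^a\left(\frac{\mu(\theta/2)^2}{\mu(\theta)}\right)^r .$$
By (2),
$$e^{\theta K}\mu(\theta)^a=e^{-aD(\rho\|p)}\le(a+1)\Pr[\mathrm{Bin}(a,p)=K]\le Ca^2\beta(a).$$
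Moreover, $\mu(\theta)\le1$ and
$$\mu(\theta)-\mu(\theta/2)^2=pq(1-e^{-\theta/2})^2\ge pq(p-\rho)^2/4\ge c/\sigma^2.$$

The term is therefore at most $Ca^2\beta(a)e^{-cr/\sigma^2}$. Since $K\le\ln^2N$, we have $r/\sigma^2\ge c\sqrt{\ln N}$, while $a$ and $h$ are bounded by powers of $\ln N$. Thus $\Gamma=O(e^{-c\sqrt{\ln N}})$ for these pairs of options. As $\Pr[r<k/4]\le e^{-k/8}$,
$$\Delta\le O(e^{-c\sqrt{\ln N}})+e^{16h-k/8}=O(e^{-c\sqrt{\ln N}}).$$

Lemma 4, with the same fallback as before, gives $2a+o(1)$ slots per block on average. By Lemma 1(c), each of the $\lfloor b/2\rfloor$ blocks saves $\Omega(\sigma\ln\ln N)$ slots compared with $2\,\mathbb EX$. A remaining odd batch is sent alone. ∎

## V. Conclusions

For a fixed coding window, many receivers and a long file, we found the optimal completion time for every prediction horizon, to within a constant per batch. A short horizon is used to pick a few slots that suit the last receivers of a batch. A long horizon is used to interleave many batches. Beyond a horizon of order $\ln^2N$, further knowledge is worth only a constant per batch, even for arbitrarily long files.

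The gains are unbounded but grow slowly, and our estimates are asymptotic in $N$. For $K\le\ln^2N$, they show that better scheduling and perfect prediction together remove only a vanishing fraction of the overhead of LR. For growing $K$ we obtained only the order of the gain, and only for $L\ge2\tau$. Its full dependence on $L$ in that regime remains open.
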